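# A Short Proof of Local Convergence for a Two-Step Solver under Restricted Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the Argyros–Shakhno local convergence theorem for a two-step solver of order $1+\sqrt2$, with one necessary correction to its constants. The setting is that of center and restricted Lipschitz conditions with averages. The restricted averages are nondecreasing, and the initial points lie in a ball about the solution on which the conditions hold. On such a ball the restricted conditions reduce to ordinary Lipschitz conditions, and a single estimate then controls both steps of the method. A scalar example shows that the error estimates are false without the correction.

**Keywords:** nonlinear equation; two-step method; divided difference; generalized Lipschitz condition; radius of convergence; order of convergence

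## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $D\subset X$ be open and convex. We are concerned with the equation

$$H(x)\equiv F(x)+G(x)=0, \tag{1}$$

in which $F:D\to Y$ is Fréchet differentiable and $G:D\to Y$ is continuous.

Newton-type methods for (1) may use $F'$ alone [1], or may add to it a divided difference of $G$ [2]. Shakhno and Yarmola [3] introduced the following two-step method of the second kind:

$$
\begin{aligned}
x_{k+1}&=x_k-A(x_k,y_k)^{-1}H(x_k),\\
y_{k+1}&=x_{k+1}-A(x_k,y_k)^{-1}H(x_{k+1}),
\end{aligned}
\qquad A(x,y)=F'\Big(\frac{x+y}{2}\Big)+G(x,y). \tag{2}
$$

For $G=0$ this is the method of Bartish [4], King [5] and Werner [6], and the form of the local theorem below goes back to [6]. Shakhno [7] analyzed (2) under Lipschitz conditions with averages, modeled on those of Wang [8]. Argyros and Shakhno [9, Theorem 1] refined that analysis by combining center conditions with conditions on a smaller domain. Later work includes [10] and, for $G=0$, [11].

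The proof in [9] carries integrals of the averages through every estimate. It relies on three quoted monotonicity lemmas and an integral identity from [6], and it refers to [7] for the second step of the method. We remove the averages at the outset, by subdividing a segment, and obtain both error estimates from one inequality. The only outside tools are the Banach lemma on invertible operators and Taylor's formula.

The theorem cannot be proved exactly as printed, because its constant $Q_0$ is too small (Section 4). We replace one limit of integration in $Q_0$, the distance from the initial midpoint to the solution, by the mean of the two initial distances. We then prove all of the theorem's conclusions. Remark 1 compares the two statements in detail.

Section 2 gives the definitions and two elementary lemmas. The theorem is proved in Section 3, the example is in Section 4, and Section 5 concludes.

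## 2. Definitions and Auxiliary Lemmas

Fix $x^*\in D$ such that $\Gamma=H'(x^*)^{-1}$ exists, and a set $\Omega\subseteq D$ containing $x^*$. Write $\rho(x)=\|x-x^*\|$ and $B(x^*,r)=\{x:\rho(x)<r\}$. The following definitions are those of [9].

**Definition 1.** A divided difference of $G$ is a family of bounded linear operators $G(x,y):X\to Y$, $x,y\in D$, such that $G(x,y)(x-y)=G(x)-G(y)$.

**Definition 2.** Let $L_0,M_0$ be nonnegative and locally integrable on $[0,\infty)$. The *center-Lipschitz conditions* are that, for all $x,y\in\Omega$,

$$
\begin{aligned}
\|\Gamma(F'(x)-F'(x^*))\|&\le\int_0^{\rho(x)}L_0(u)\,du,\\
\|\Gamma(G(x,y)-G'(x^*))\|&\le\int_0^{\rho(x)+\rho(y)}M_0(u)\,du .
\end{aligned} \tag{3}
$$

Put
$$\zeta(t)=\int_0^tL_0(u)\,du+\int_0^{2t}M_0(u)\,du .$$
We assume that $\zeta(t)=1$ has a positive solution, let $s$ be the least one, and set $\Omega_0=\Omega\cap B(x^*,s)$. The function $\zeta$ is nondecreasing, and $\zeta<1$ on $[0,s)$.

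**Definition 3.** Let $L,M,N$ be nonnegative and nondecreasing on $[0,\infty)$. The *restricted Lipschitz conditions* are that $F''$ exists on $\Omega_0$ and that, for all $x,y,v,w\in\Omega_0$,

$$
\begin{aligned}
\|\Gamma(F'(x)-F'(y))\|&\le\int_0^{\|x-y\|}L(u)\,du,\\
\|\Gamma(G(x,y)-G(v,w))\|&\le\int_0^{\|x-v\|+\|y-w\|}M(u)\,du,\\
\|\Gamma(F''(x)-F''(y))\|&\le\int_0^{\|x-y\|}N(u)\,du .
\end{aligned} \tag{4}
$$

The values at $0$ do not affect the integrals, so we take $L,M,N$ to be continuous at $0$. The constants of the theorem are expressed through the functions

$$
\begin{aligned}
\varphi(t)&=\frac1t\Big(\int_0^{t/2}L(u)\,du+\int_0^tM(u)\,du\Big)=\int_0^1\Big(\tfrac12L\big(\tfrac{tu}2\big)+M(tu)\Big)du,\\
\psi(t)&=\frac1{8t^3}\int_0^tN(u)(t-u)^2du=\frac18\int_0^1N(tu)(1-u)^2du .
\end{aligned} \tag{5}
$$

The right-hand forms show that $\varphi$ and $\psi$ are nondecreasing. They also define $\varphi(0)=L(0)/2+M(0)$ and $\psi(0)=N(0)/24$.

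Neither of the next two lemmas is new. The first is the classical subdivision argument which shows that a function with Hölder exponent greater than one is constant; see [12] for related criteria. The second is the error bound of the midpoint rule.

**Lemma 1.** *Let $T$ map a convex subset of a normed space into a normed space. Let $K\ge0$ be nondecreasing on $[0,\infty)$ and continuous at $0$. If $\|T(x)-T(y)\|\le\int_0^{\|x-y\|}K(u)\,du$ for all $x,y$, then $T$ is Lipschitz with constant $K(0)$.*

**Proof.** Let $h=\|x-y\|$. Cutting the segment $[x,y]$ into $n$ equal parts gives
$$\|T(x)-T(y)\|\le n\int_0^{h/n}K(u)\,du\le hK(h/n).$$
Let $n\to\infty$. $\square$

**Lemma 2.** *Let $F'$ and $F''$ be Lipschitz, with constants $\lambda$ and $\nu$, on an open ball centered at $0$. Then, for every $z$ in this ball,*
$$\|F(z)-F(0)-F'(z/2)z\|\le\min\big\{\lambda\|z\|^2/4,\ \nu\|z\|^3/24\big\}.$$

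**Proof.** The vector on the left equals $\int_{-1/2}^{1/2}[F'(z/2+tz)-F'(z/2)]z\,dt$. The bracket has norm at most $\lambda|t|\,\|z\|$, which gives the first bound. Subtracting the odd function $tF''(z/2)z$ from the bracket does not change the integral. By Taylor's formula the new bracket has norm at most $\nu t^2\|z\|^2/2$, which gives the second bound. $\square$

## 3. Convergence

For initial points $x_0,y_0$, define

$$
\begin{gathered}
Q_0=\Big[1-\zeta\Big(\frac{\rho(x_0)+\rho(y_0)}2\Big)\Big]^{-1},\qquad z_0=\rho(x_0)+\rho(y_0)+\rho(x_1),\\
J=Q_0\,\psi(\rho(x_0)),\qquad C=Q_0\,\varphi(\rho(y_0)),\qquad E=Q_0\,\varphi(z_0).
\end{gathered} \tag{6}
$$

Let $(r_0,r_1)$ be a positive solution of the system

$$Jr_0^2+Cr_1=1,\qquad [Jr_0^2+E(2r_0+r_1)]\,r_0=r_1. \tag{7}$$

Estimate (10) below shows that $Q_0$ and $x_1$ are defined whenever $x_0,y_0$ lie in a ball $B(x^*,R)\subseteq\Omega_0$.

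**Theorem 1.** *Suppose that:*

*(i) $H(x^*)=0$ and $H'(x^*)^{-1}$ exists;*

*(ii) conditions (3) and (4) hold, with $L,M,N$ nondecreasing, and $s$ exists;*

*(iii) $x_0,y_0$ lie in a ball $B(x^*,R)\subseteq\Omega_0$, and $\rho(x_0)<r_0$, $\rho(y_0)<r_1$.*

*Then method (2) is well defined, and for all $k\ge0$*

$$\rho(x_k)\le\rho(x_0),\qquad \rho(y_k)\le\max\{\rho(x_0),\rho(y_0)\},\qquad \rho(x_k)+\rho(y_k)\le\rho(x_0)+\rho(y_0). \tag{8}$$

*Moreover, $x_k\in B(x^*,r_0)$, $y_k\in B(x^*,r_1)$, and*

$$
\begin{aligned}
\rho(x_{k+1})&\le J\rho(x_k)^3+C\rho(x_k)\rho(y_k),\\
\rho(y_{k+1})&\le J\rho(x_{k+1})^3+E\big(\rho(x_k)+\rho(x_{k+1})+\rho(y_k)\big)\rho(x_{k+1}).
\end{aligned} \tag{9}
$$

*Both sequences converge to $x^*$ with R-order at least $1+\sqrt2$.*

**Proof.** Translate $x^*$ to the origin, and multiply $F$, $G$ and $G(\cdot,\cdot)$ by $\Gamma$. This does not affect the method, so we may assume that $x^*=0$ and $H'(0)=I$. Write $B=B(0,R)$, $a_k=\|x_k\|$, $b_k=\|y_k\|$, and

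$$j=Q_0\psi(0),\qquad c=Q_0\varphi(0),\qquad \delta(t)=\min\{jt^2,\ ct/2\}.$$

By (5), $j\le J$ and $c\le C\le E$.

*One estimate for both steps.* Let $x,y,z\in B$ with $\|x\|+\|y\|\le a_0+b_0$. By (3), $\|I-A(x,y)\|\le\zeta((a_0+b_0)/2)<1$. The Banach lemma shows that $A(x,y)$ is invertible and

$$\|A(x,y)^{-1}\|\le Q_0. \tag{10}$$

Apply Lemma 1 to $F'$ and $F''$ on $B$, and to $G(\cdot,\cdot)$ on $B\times B$ with the sum norm. These maps are Lipschitz with constants $L(0)$, $N(0)$ and $M(0)$, respectively. Hence $A$ is Lipschitz on $B\times B$ with constant $\varphi(0)$. Since $H(z)=F(z)-F(0)+G(z,0)z$, we have

$$A(x,y)z-H(z)=[A(x,y)-A(z,0)]z-[F(z)-F(0)-F'(z/2)z].$$

Lemma 2, the bound (10) and the inequality $Q_0L(0)/4\le c/2$ now give

$$\|z-A(x,y)^{-1}H(z)\|\le\big[\delta(\|z\|)+c(\|x-z\|+\|y\|)\big]\,\|z\|. \tag{11}$$

*Induction.* From (7) and $E\ge C$ we get $r_1\ge r_0(1+2Er_0)\ge r_0(1+2cr_0)$. The maximum below is therefore less than $r_1$, and

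$$\theta:=ja_0^2+c\max\{b_0,\ a_0(1+2ca_0)\}<Jr_0^2+Cr_1=1. \tag{12}$$

The bounds (8) are trivial for $k=0$. Assume them for some $k$, so that $x_k,y_k\in B$, and abbreviate

$$a=a_k,\qquad b=b_k,\qquad \alpha=ca,\qquad d=\delta(a),\qquad q=d+cb.$$

Then

$$q\le\theta,\qquad \alpha(1+2\alpha)\le1-d,\qquad \alpha+\alpha d+d^2\le1-d. \tag{13}$$

The first two inequalities follow from (8) and (12). The second forces $\alpha\le1/2$ and $d\le\alpha/2\le1/4$, so the third follows from $11/16<3/4$.

Use (11) with $(x,y)=(x_k,y_k)$. The choice $z=x_k$ gives the first estimate in (9), and also $a_{k+1}\le qa$. Thus $x_{k+1}\in B$ and $\delta(a_{k+1})\le qd$. The choice $z=x_{k+1}$ gives the second estimate in (9), and also

$$b_{k+1}\le\tau a_{k+1},\qquad\text{where}\quad \tau=\alpha+cb+q(\alpha+d)\le2\alpha+q\le2 .$$

We have the identity
$$(1-d)\tau=cb(1+2\alpha)+(1-q)(\alpha+\alpha d+d^2),$$
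because both sides are affine in $cb$ and agree at $cb=0$ and at $cb=1-d$. Multiplying it by $a/(1-d)$ and using (13), we obtain $a\tau\le b+(1-q)a$. Therefore

$$a_{k+1}\le qa,\qquad b_{k+1}\le qa\tau\le qb+(1-q)a. \tag{14}$$

In particular $a_{k+1}\le a$, $b_{k+1}\le\max\{a,b\}$ and $a_{k+1}+b_{k+1}\le a+b$, which proves (8) for $k+1$.

So (8) and (9) hold for all $k$. As $r_0\le r_1$, (8) gives $a_k<r_0$ and $b_k<r_1$. As $a_{k+1}\le\theta a_k$ and $b_{k+1}\le2a_{k+1}$, both sequences tend to $0$.

*Order.* For $k\ge1$ we have $a_{k+1}\le a_k$ and $b_k\le2a_k$, so (11) gives $b_{k+1}\le5c\,a_ka_{k+1}$. Hence

$$a_{k+2}\le ja_{k+1}^3+ca_{k+1}b_{k+1}\le(j+5c^2)\,a_{k+1}^2a_k .$$

Choose $K>0$ with $K^2\ge j+5c^2$, and put $w_k=Ka_k$, so that $w_{k+2}\le w_{k+1}^2w_k$. Let $p=1+\sqrt2$, and choose $n\ge1$ with $w_n,w_{n+1}\le2^{-p}$. Since $p^2=2p+1$, induction gives $w_{n+i}\le2^{-p^i}$ for all $i\ge0$. Together with $b_k\le2a_k$, this proves the assertion about the order. $\square$

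The radii $r_0,r_1$ depend on the initial points. The radius inequality (23) of [9], which in our notation is (15), yields a ball that does not.

**Corollary 1.** *Assume (i) and (ii). Let $r>0$ satisfy $B(x^*,r)\subseteq\Omega$, $\zeta(r)<1$ and*

$$r^2\psi(r)+3r\varphi(3r)\le1-\zeta(r). \tag{15}$$

*Then, for all $x_0,y_0\in B(x^*,r)$, the iterates (2) are well defined, remain in $B(x^*,r)$, satisfy (8) and (9), and converge to $x^*$ with R-order at least $1+\sqrt2$.*

**Proof.** We have $r<s$, so we may take $R=r$. Since $Q_0\le(1-\zeta(r))^{-1}$, inequality (15) gives $jr^2+3cr\le1$. The maximum in (12) is then less than $5r/3$, so $\theta<1$. The preceding proof derives all the stated conclusions from $\theta<1$. $\square$

**Remark 1.** Theorem 1 differs from the printed statement of [9, Theorem 1] in three respects.

(a) We list the second condition in (4) and the monotonicity of $L,M,N$ among the hypotheses. The statement in [9] omits them, but its proof uses them.

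(b) We require the initial points to lie in some ball $B(x^*,R)\subseteq\Omega_0$. A condition of this kind is needed, since (7) does not even ensure that $B(x^*,r_1)\subseteq D$. The proof in [9] tacitly requires more, as it establishes the invertibility of $A(x,y)$ only on the ball of Corollary 1. Our Theorem 1 does not assume (15).

(c) In place of $Q_0$, the paper [9] has

$$\widetilde Q_0=\Big(1-\int_0^{\rho((x_0+y_0)/2)}L_0(u)\,du-\int_0^{\rho(x_0)+\rho(y_0)}M_0(u)\,du\Big)^{-1}.$$

The two constants agree when $y_0=x_0$, but in general (9) is false with $\widetilde Q_0$. The correction also affects $r_0$ and $r_1$. For initial points in the ball of Corollary 1, every printed conclusion other than (9) remains true with the printed radii. This follows from the corollary and (8), since those radii also satisfy $r_0\le r_1$. We make no claim for initial points covered by neither Theorem 1 nor Corollary 1.

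**Remark 2.** The use of the Banach lemma and the splitting of the error at $A(z,x^*)$ follow [7,9]. The passage from a recurrence to the R-order is standard [13, Chapter 9]. The simplification comes from Lemma 1, which makes the constants in (11) independent of $k$. In [9], the constants at step $k$ are instead replaced by those at step $0$ without justification. Inequality (14) supplies the one fact that is still needed for this, namely that $\rho(x_k)+\rho(y_k)$ does not increase.

## 4. Numerical Example

We show that the constant $\widetilde Q_0$ has to be changed.

**Example 1.** Let $X=Y=D=\Omega=\mathbf R$, $F(x)=x+x^2$, $G=0$, $G(x,y)=0$ and $x^*=0$. Conditions (3) and (4) hold with $L_0=L=2$ and $M_0=M=N=0$. Then $\zeta(t)=2t$, $s=1/2$, $\varphi=1$ and $\psi=0$, and (15) holds for $r\le1/5$.

Take $r=1/6$, $x_0=0.1$ and $y_0=-0.1$. The midpoint is $x^*$, so $\widetilde Q_0=1$. The printed constants are $J=0$ and $C=E=1$, and the corresponding radii are $r_0=1/2$ and $r_1=1$. All the hypotheses in [9] are satisfied, including the tacit ones in Remark 1. Method (2) gives $x_1=-10^{-2}$, $y_1=-10^{-4}$ and

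$$x_2=\frac{x_1y_1}{1+x_1+y_1}=\frac{10^{-6}}{0.9899}>10^{-6}=J|x_1|^3+C|x_1|\,|y_1| .$$

So the first printed estimate fails at $k=1$. By continuity it still fails if $M_0,M,N$ are small positive constants. The corrected constants (6) give $C=Q_0=5/4$, and the estimate holds.

## 5. Conclusions

On a ball, restricted Lipschitz conditions with nondecreasing averages are ordinary Lipschitz conditions. The local analysis of method (2) therefore reduces to the operator estimate (11) and the scalar inequality (14). Under the hypotheses of Theorem 1, these give the containment of the iterates, both error estimates and the order $1+\sqrt2$ asserted by Argyros and Shakhno, with $Q_0$ corrected as in (6).

## References

1. Zabrejko, P.P.; Nguen, D.F. The majorant method in the theory of Newton-Kantorovich approximations and the Pták error estimates. *Numer. Funct. Anal. Optim.* **1987**, *9*, 671–684.
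2. Cătinaş, E. On some iterative methods for solving nonlinear equations. *Rev. Anal. Numér. Théor. Approx.* **1994**, *23*, 47–53.
3. Shakhno, S.; Yarmola, H. Two-step method for solving nonlinear equations with nondifferentiable operator. *J. Comput. Appl. Math. Kiev* **2012**, *3*, 105–115.
4. Bartish, M.Y. About one iterative method of solving functional equations. *Dopov. Akad. Nauk Ukr. RSR Ser. A* **1968**, *5*, 387–391. (In Ukrainian)
5. King, R.F. Tangent methods for nonlinear equations. *Numer. Math.* **1972**, *18*, 298–304.
6. Werner, W. Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. *Numer. Math.* **1979**, *32*, 333–342.
7. Shakhno, S.M. Convergence of the two-step combined method and the uniqueness of solution of the nonlinear operator equations. *J. Comput. Appl. Math.* **2014**, *261*, 378–386.
8. Wang, X. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA J. Numer. Anal.* **2000**, *20*, 123–134.
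9. Argyros, I.K.; Shakhno, S. Extending the applicability of two-step solvers for solving equations. *Mathematics* **2019**, *7*, 62.
10. Argyros, I.K.; Shakhno, S.; Yarmola, H. Two-step solver for nonlinear equations. *Symmetry* **2019**, *11*, 128.
11. George, S.; Argyros, I.K.; Kunnarath, A.; Padikkal, J. On the order of convergence and the dynamics of Werner-King's method. *Contemp. Math. (Singapore)* **2023**, *4*, 99–117.
12. Matkowski, J. Remarks on Lipschitzian mappings and some fixed point theorems. *Banach J. Math. Anal.* **2007**, *1*, 237–244.
13. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
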